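# Predict, Calibrate, Repeat: The Price of Disentanglement in Robust Contextual LP

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict-then-calibrate approaches a risk-sensitive contextual linear program (LP) with off-the-shelf prediction models that are trained without reference to the LP. Its solutions are known to be safe on average over the covariates. We determine how close to optimal any method of this kind can be.

Consider an LP with $n$ nonnegative costs and risk level $\alpha$. Suppose that about $n^p$ numbers are predicted per stage, so that $p=1$ is the size of a box and $p=2$ is the size of an ellipsoid. If the predictions are made without seeing the LP, the best possible approximation ratio is $\Theta((1-\alpha)^{-1/p})$, for any convex training losses and any number of stages. If each of $k$ regression stages may use the LP and the earlier predictions, it is
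$$\Theta\!\left(1+\frac{(1-\alpha)^{-1/p}}{k}\right),$$
up to logarithms when $p=1$. The ratio is measured against a standard tail risk measure, and against the optimal value-at-risk itself when the optimal cost has a light tail.

The lower bounds hold for shortest path problems, for arbitrary regression targets, and for predictions that are exactly correct. The upper bound comes from a new algorithm. It needs only accurate black-box regressions, and it certifies its solution at individual covariates.

## 1 Introduction

In a robust contextual LP, a decision maker observes covariates $z$ and minimizes a quantile of the uncertain cost $c^\top x$ given $z$. Sun, Liu and Li (2023) proposed to separate learning from optimization in this problem. Their algorithms predict $c$, predict the size of the residual, and rescale the resulting box or ellipsoid on validation data. The LP enters only at the end. They call this disentanglement, and its appeal is that any machine learning model can be used.

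Their theory gives coverage on average over $z$. They argue through examples that better models lead to better decisions, and they leave guarantees for individual $z$ to future work. This raises a basic question. If the models were perfect, would the decisions be good? If not, would different targets, more outputs or more rounds of calibration help?

We answer these questions for all methods that interact with the data through predictions. The contributions are as follows.

- First, we give an algorithm that repeats the calibration step, with labels that record where its earlier decisions were too expensive. With $k$ repetitions and about $n^p$ outputs per stage, its ratio is $1+O((1-\alpha)^{-1/p}/k)$, with an extra logarithm for $p=1$. Its certificate is valid at every $z$ where the regressions are accurate.

- Second, we prove that this trade-off is optimal. No choice of targets improves it until the number of outputs is nearly $n^{p+1}$, even if every prediction is exact.

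- Third, we determine the price of disentanglement. If the LP is hidden from the training losses, repetition does not help, and Markov's inequality for the $p$-th moment is optimal up to a constant. In particular, every disentangled method with $O(n)$ outputs has a worst-case ratio of the same order as the risk-neutral solution.

We next discuss related work and the origin of the ideas that we use.

**Conformal robust optimization.** Conformal uncertainty sets appear in Johnstone and Cox (2021) and Sun et al. (2023). Later work uses generative models (Patel et al., 2024) or trains the set through the LP (Chenreddy and Delage, 2024; Yeh et al., 2024). Kiyani et al. (2025) justify prediction sets when the conditional law is known. Zhao et al. (2026) bound the loss of efficiency in terms of the calibrated radius, and obtain conditional coverage for smooth low-dimensional covariates. These works do not determine the best ratio obtainable from predictions. Our lower bound explains why the generative and end-to-end approaches can gain.

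**Elicitation and moment information.** The number of outputs that a convex loss needs to recover a statistic exactly is studied by Ramaswamy and Agarwal (2016), Frongillo and Kash (2021), and Finocchiaro et al. (2021). We borrow their reduction of a convex loss to linear constraints on the law. Our bounds concern approximation, and they allow adaptive stages. They also limit every ambiguity set that is built from generalized moments, such as that of Delage and Ye (2010).

**Statistical queries.** At a fixed $z$, a regression is a statistical query (Kearns, 1998; Feldman et al., 2017). Dagan and Feldman (2020) rule out one round of noisy queries for convex optimization and ask about several rounds. Our construction uses two familiar devices: moment matching (Benjamini et al., 2012; Diakonikolas et al., 2017), and a chain that is revealed a few links at a time (Nemirovski, 1994; Joseph et al., 2019). Lower bounds of that kind rely on noise in the answers. We need a further argument because our answers are exact.

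**First-order and reweighting methods.** Our algorithm combines virtual queues (Yu and Neely, 2017) with relative smoothness (Bauschke et al., 2017; Lu et al., 2018). For $p=1$ and $p=2$, rates of order $1/k$ are familiar from Sherman (2017) and Chambolle and Pock (2011). Trade-offs between the power of a subproblem and the number of iterations appear in Christiano et al. (2011) and Adil et al. (2024). The lower bounds of the latter apply to zero-respecting proximal methods.

## 2 Problem Setup

A tuple $(c,A,b,z)$ is drawn from an unknown distribution, and $c$ is independent of $(A,b)$ given $z$. Write $X=\{x: Ax=b,\ x\ge 0\}$ and $\varepsilon=1-\alpha$. After seeing $(A,b,z)$, we wish to solve
$$\min_{x\in X}\ \mathrm{VaR}_\alpha[c^\top x\mid z],\tag{1}$$
where $\mathrm{VaR}_\alpha$ is the $\alpha$-quantile. Unless stated otherwise, expectations and norms of random variables are conditional on $z$.

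**Assumption 1.** The cost vector lies in $[0,1]^n$, the set $X$ is nonempty, and $\|x\|_1\le H$ on $X$.

**The benchmark.** For an integer $p\ge1$ and a random variable $Y\ge0$, the higher moment risk measure of Krokhmal (2007) is
$$\mathrm{HM}_p(Y)=\min_{t\ge0}\left\{t+\varepsilon^{-1/p}\|(Y-t)_+\|_p\right\}.$$
Thus $\mathrm{HM}_1$ is the conditional value-at-risk (CVaR). The inequalities of Markov, Jensen and Minkowski give
$$\mathrm{VaR}_\alpha(Y)\le \mathrm{HM}_1(Y)\le \mathrm{HM}_p(Y),\qquad \|Y\|_p\le \mathrm{HM}_p(Y)\le\varepsilon^{-1/p}\|Y\|_p.\tag{2}$$
We compare decisions with $\mathrm{OPT}_p=\min_{x\in X}\mathrm{HM}_p(c^\top x)$.

Let $v^*$ be the optimal value of (1), and let $Y^*$ be the cost of an optimal solution. We call the instance *$\kappa$-light* if $\mathrm{OPT}_p\le\kappa v^*$. This holds whenever $\mathbb E(Y^*-v^*)_+^p\le\varepsilon(\kappa-1)^p(v^*)^p$. For example, if $Y^*$ has a log-concave density, then $\mathbb P(Y^*>y)\le\varepsilon^{y/v^*}$ for $y\ge v^*$, so $\kappa=1+p/\log(1/\varepsilon)$ works. Nothing is required of the other decisions.

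**Pipelines.** A *pipeline* with $k$ stages and $W$ outputs works as follows at covariates $z$.

- At each stage it names a target $\phi:[0,1]^n\to\mathbb R^W$ and receives a prediction of $\mathbb E[\phi(c)\mid z]$.
- The target may depend on $z$, on $(A,b)$, and on earlier predictions.
- After the last stage it returns a decision $\hat x\in X$. There is no limit on computation.

In practice a stage is one multi-output regression, whose labels are the values of the target on the training samples. Predictions are *exact* if they equal the conditional means. They are *$\xi$-accurate* if the targets lie in $[-1,1]^W$ and each coordinate is predicted within $\xi$.

A pipeline is *disentangled* if only its final step uses $(A,b)$. We give such pipelines more freedom. A stage may name any loss $\ell(u,c)$ that is convex in $u$ on an open convex subset of $\mathbb R^W$, provided that its expectation attains a minimum. An exact prediction is then a minimizer of $\mathbb E[\ell(u,c)\mid z]$. This covers least squares, quantile regression, and likelihoods of exponential families. Both algorithms of Sun et al. (2023) are disentangled, with two stages and at most $n$ outputs per stage.

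There is a simple disentangled baseline. Predict the $n^p$ entries of $\mathbb E[c^{\otimes p}]$ and minimize $\mathbb E(c^\top x)^p$ over $X$. With exact predictions, (2) gives
$$\mathrm{VaR}_\alpha(c^\top\hat x)\le\varepsilon^{-1/p}\,\mathrm{OPT}_p.\tag{3}$$
For $p=1$ this is the risk-neutral solution.

## 3 Robust Contextual LP by Repeated Calibration

Rescale $x$ so that $H=1$, and fix a threshold $t>0$. The algorithm produces decisions $x_1,\dots,x_k$ with costs $Y_j=c^\top x_j$. It tracks the *backlog*
$$Q_0=0,\qquad Q_j=(Q_{j-1}+Y_j-t)_+.$$
The backlog is a known function of $c$, so it can be used in labels. The average decision $\bar x=\frac1k\sum_jx_j$ satisfies
$$(c^\top\bar x-t)_+\le Q_k/k.\tag{4}$$
The aim is therefore to keep the backlog bounded. Step $j$ does this with one regression. In both cases below, $u=Q_{j-1}-t$.

**The step for $p\ge2$.** Start from $x_0=0$ and $Y_0=0$. Put
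$$f_j(y)=(y+u)_+^p,\qquad V(y,y')=y^p-y'^p-p\,y'^{p-1}(y-y'),$$
and define
$$
P_j(y)=V(y,Y_{j-1})+\begin{cases}(y+u)^p,&u\ge0,\\ f_j(Y_{j-1})+f_j'(Y_{j-1})(y-Y_{j-1}),&u<0.\end{cases}
$$
This is a polynomial $\sum_{r=0}^pa_ry^r$ whose coefficients are known functions of $c$. Since $u\le k-1$ and $Y_{j-1}\le1$, we have
$$\sum_{r\ge1}|a_r|\le k^p+2p+1\le M:=(k+2)^p.$$
Predict the entries of $a_rc^{\otimes r}/M$ for $1\le r\le p$. Up to a constant term, these give an estimate $\hat G_j$ of the polynomial $G_j(x)=\mathbb EP_j(c^\top x)$. Choose $x_j\in X$ such that
$$\nabla\hat G_j(x_j)^\top(x-x_j)\ge-M\xi\quad\text{for all }x\in X.\tag{5}$$
The estimate need not be convex. The Frank–Wolfe method still finds such a point by solving $O_p(\xi^{-2})$ LPs over $X$ (Lacoste-Julien, 2016).

**The step for $p=1$.** Delete the coordinates that vanish on all of $X$. A preliminary stage predicts $c$. Clipping at zero and adding $\xi$ gives numbers $\mu_i>0$, which satisfy $\mathbb Ec_i\le\mu_i\le\mathbb Ec_i+2\xi$ if the prediction is accurate. Put
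$$\Psi(s)=s_+-t\,(1-e^{-s_+/t}),\qquad \mathcal V(x,x')=\sum_i\mu_i\,\mathrm{kl}(x_i,x_i'),$$
where $\mathrm{kl}(y,y')=y\log(y/y')-y+y'$. Start from $x_{0,i}=t/(n\mu_i)$. Let $\hat g_j$ be the prediction of the target $\Psi'(u+c^\top x_{j-1})\,c$, and set
$$x_j=\arg\min_{x\in X}\ \hat g_j^\top x+\mathcal V(x,x_{j-1}).\tag{6}$$

> **Algorithm 1: Repeated Calibration**
>
> 1. Input: $p$, $k$, $\alpha$, and an accuracy parameter $\xi\in(0,1]$.
> 2. Let $\mathcal T=\{\xi(1+1/k)^i: i=0,1,\dots\}\cap(0,6]$.
> 3. For all $t\in\mathcal T$ in parallel, run $k$ steps and form the average $\bar x^t$.
> 4. In a last stage, obtain predictions $\hat m_t$ of the targets $(c^\top\bar x^t-t)_+^p$.
> 5. Put $v_t=t+\varepsilon^{-1/p}(\hat m_t+\xi)_+^{1/p}$.
> 6. Output: the pair $(\hat x,\hat v)=(\bar x^t,v_t)$ with the smallest $v_t$, in the original units.

### 3.1 Algorithm Analysis

Let $\Gamma=4$ for $p\ge2$, and $\Gamma=11+\log(2nk)$ for $p=1$.

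**Theorem 1.** *Algorithm 1 has at most $k+2$ stages and $O_p(n^pk\log(6/\xi))$ outputs per stage. Under Assumption 1, at every $z$ where its predictions are $\xi$-accurate,*
$$\mathrm{VaR}_\alpha(c^\top\hat x)\le \mathrm{HM}_p(c^\top\hat x)\le\hat v\le\left(1+\frac{\Gamma}{k\,\varepsilon^{1/p}}\right)\mathrm{OPT}_p+4\Gamma kH\left(\frac\xi\varepsilon\right)^{1/p}.\tag{7}$$

The proof is in Appendix A. The bound involves neither the dimension of $z$ nor any smoothness in $z$. The quality of the prediction model enters only through the last term.

**Corollary 1.** *Suppose that at each stage the squared Euclidean prediction error, averaged over $(A,b,z)$, is at most $\tau^2$. Run Algorithm 1 with $\xi=\tau\sqrt{(k+2)/\delta}\le1$. Then, outside a set of $(A,b,z)$ of probability $\delta$, inequality (7) holds and*
$$\mathbb P(c^\top\hat x\le\hat v\mid A,b,z)\ge\alpha.$$

Thus a small excess least-squares risk yields an individual guarantee together with near-optimality. Some accuracy assumption is necessary for an individual guarantee (Barber et al., 2021). As a safeguard, one may add to $\hat v$ the positive part of the split conformal quantile of $c^\top\hat x-\hat v$ on fresh data. This gives the usual marginal guarantee however poor the regressions are.

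## 4 Value of Feedback and Price of Disentanglement

We now show that neither (3) nor (7) can be improved. Let $\Lambda=1$ for $p\ge2$, and $\Lambda=\log^2(2k)$ for $p=1$.

**Theorem 2.** *Fix $p\ge1$ and $\omega\in(0,1)$. There is $\gamma=\gamma(p,\omega)>0$ such that, for every $\alpha$ and $k$, the following holds for infinitely many $n$, the smallest of which is polynomial in $k/\varepsilon$.*

*For every deterministic $k$-stage pipeline with $kW\le n^{p+1-\omega}$, there are a shortest path LP with $n$ edges and a law of $c\in\{0,1\}^n$ such that*
$$1\le v^*\le\mathrm{OPT}_p\le p+2,$$
*and exact predictions lead to a decision with*

*(a)* $\ \mathrm{VaR}_\alpha(c^\top\hat x)\ge\gamma\,\varepsilon^{-1/p}/(k\Lambda)$;

*(b)* $\ \mathrm{VaR}_\alpha(c^\top\hat x)\ge\gamma\,\varepsilon^{-1/p}$ *if the pipeline is disentangled, even with arbitrary convex losses. In this case $n$ does not depend on $k$.*

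The proof is in Appendix B. The graph contains one safe path. Flow that leaves this path meets rare joint delays, which are invisible to all moments of order at most $p$. Each stage uncovers only a bounded number of further turns of the path.

The main difficulty is that exact values of a few well-chosen targets would identify any law from a fixed finite family. We overcome it by perturbing the law slightly, one level of the graph at a time, so that every uninformative answer becomes exactly correct.

Validation data do not remove the obstruction, because they come from other covariates.

**Corollary 2.** *Give the pipeline random bits, a validation sample of any fixed size, and the predictions at the covariates in that sample. There is a distribution of $(c,A,b,z)$ for which the conclusions of Theorem 2 hold with probability at least $0.8$ over the sample, the bits and the test covariates, in each of two settings:*

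*(i) the predictions are exact, and the extra information is used only in the final step;*

*(ii) the extra information is used at all stages, and the stages are regressions answered by a suitable learner that is $n^{-\omega/5}$-accurate at every $z$.*

Setting (i) includes the algorithms of Sun et al. (2023) with Bayes-optimal models, since their scaling factor and covariance matrix enter only at the end. It also includes any replacement of their scores by other convex-loss predictions of similar size.

Combining the bounds gives the main result.

**Corollary 3.** *Fix $p\ge1$ and $0<\omega<1$. Consider instances with $H\le n$ and $\mathrm{OPT}_p\ge1$, and deterministic pipelines with exact predictions and $kW\le n^{p+1-\omega}$. For the sufficiently large $n$ of Theorem 2, the best worst-case value of $\mathrm{VaR}_\alpha(c^\top\hat x)/\mathrm{OPT}_p$ is as follows.*

| Pipelines | Best ratio |
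|---|---|
| Disentangled, any convex losses, any number of stages | $\Theta(\varepsilon^{-1/p})$ |
| $k$ regression stages that may use the LP | $\Theta(1+\varepsilon^{-1/p}/k)$ |

*The constants depend only on $p$ and $\omega$. For $p=1$, the second row holds up to a factor $\log(2nk)$ above and $\log^2(2k)$ below. On $(p+2)$-light instances, the same table holds for $\mathrm{VaR}_\alpha(c^\top\hat x)/v^*$.*

For $p\ge2$, a constant ratio therefore takes $\Theta((1-\alpha)^{-1/p})$ stages. Predictions of box size need about $1/(1-\alpha)$ stages, and predictions of ellipsoid size need about $1/\sqrt{1-\alpha}$.

By contrast, a single convex loss that sees the LP achieves ratio at most one. It is the CVaR loss $t+(c^\top x-t)_+/\varepsilon$ over $(x,t)\in X\times\mathbb R$ (Rockafellar and Uryasev, 2000). End-to-end training thus has a provable worst-case advantage over disentangled training, and repeated calibration recovers this advantage with ordinary regressions.

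## 5 Conclusion

We have determined what black-box predictions can deliver for robust contextual LP. Disentanglement costs the full Markov factor, and feedback from the LP reduces this factor in proportion to the number of stages.

The results have limits. The lower bounds are worst-case statements with unoptimized constants, and they do not cover samplers of $c$ given $z$ or non-convex training losses. The algorithm needs nonnegative costs, and we have not tested it numerically. The logarithmic gap for $p=1$ remains open, as does the best ratio against the optimal CVaR for $p\ge2$ when the optimal cost is heavy-tailed.

## A Supplementary for Section 3

Throughout, $H=1$ and all predictions are $\xi$-accurate. Let $x^*$ attain $v=\mathrm{OPT}_p\le1$, and let $t^*\le v$ be its optimal threshold. In this appendix $Y^*=c^\top x^*$. By (2), $\|Y^*\|_p\le v$.

The number $t_0=t^*+v/k+\xi$ lies in $[\xi,3]$. Hence $\mathcal T$ contains a point $t\in[t_0,(1+1/k)t_0]$. It satisfies
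$$t^*+v/k+\xi\le t\le t^*+3v/k+2\xi.\tag{8}$$
We analyze the run with this threshold.

### A.1 The Backlog Bound

**Lemma 1.** *We have*
$$\|Q_k\|_p/k\le\|(Y^*-t)_+\|_p+(\Gamma-3)\,v/k+3\Gamma k\,\xi^{1/p}.$$

*Proof for $p\ge2$.* On $y\ge0$, the polynomial $P_j$ has two properties:
$$f_j\le P_j\le f_j+V(\cdot,Y_{j-1}),\qquad P_j(y)-y^p\text{ is convex}.\tag{9}$$
Both are immediate if $u\ge0$. If $u<0$, then $f_j$ and $y^p-f_j(y)$ are both convex on $y\ge0$. So $f_j$ lies between its tangent at $Y_{j-1}$ and that tangent plus $V(\cdot,Y_{j-1})$. This gives the first property, and $P_j(y)-y^p$ is affine.

On the unit $\ell_1$ ball, $\|\nabla\hat G_j-\nabla G_j\|_\infty\le p^2M\xi$. Therefore (5) implies
$$\nabla G_j(x_j)^\top(x^*-x_j)\ge-\zeta,\qquad\zeta=3p^2M\xi.$$
The second property in (9) now gives
$$G_j(x^*)\ge G_j(x_j)+\mathbb EV(Y^*,Y_j)-\zeta.$$
Apply the first property to both sides, and note that $f_j(Y_j)=Q_j^p$. We obtain
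$$\mathbb EQ_j^p+\mathbb EV(Y^*,Y_j)\le\mathbb E(Q_{j-1}+Y^*-t)_+^p+\mathbb EV(Y^*,Y_{j-1})+\zeta.$$

Let $\Phi_j$ be the $p$-th root of the left side. Minkowski's inequality, first in $L_p$ and then in $\mathbb R^3$, gives
$$\Phi_j\le\Phi_{j-1}+\|(Y^*-t)_+\|_p+\zeta^{1/p}.$$
Moreover, $\Phi_0=\|Y^*\|_p\le v$ and $\|Q_k\|_p\le\Phi_k$. Finally,
$$\zeta^{1/p}\le4(k+2)\xi^{1/p}\le12k\xi^{1/p}.$$
Summing over $j$ proves the claim with $\Gamma=4$.

*Proof for $p=1$.* The function $\Psi$ is convex and continuously differentiable. It satisfies $0\le\Psi'\le1$ and $\Psi(s)\ge s_+-t$. For $s>0$,
$$\Psi''(s)=e^{-s/t}/t\le1/(t+s).$$
Put $f_j(y)=\Psi(y+Q_{j-1}-t)$. Then $f_j''(y)\le1/y$ almost everywhere, so $f_j(y)$ exceeds its tangent at $y'$ by at most $\mathrm{kl}(y,y')$. The log-sum inequality gives $\mathrm{kl}(c^\top x,c^\top x')\le\sum_ic_i\,\mathrm{kl}(x_i,x_i')$. Hence $F_j(x)=\mathbb Ef_j(c^\top x)$ satisfies
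$$F_j(x_j)\le F_j(x_{j-1})+\nabla F_j(x_{j-1})^\top(x_j-x_{j-1})+\mathcal V(x_j,x_{j-1}).$$

The minimizer in (6) has positive coordinates. Its optimality condition is the three-point inequality
$$\hat g_j^\top x_j+\mathcal V(x_j,x_{j-1})+\mathcal V(x^*,x_j)\le\hat g_j^\top x^*+\mathcal V(x^*,x_{j-1}).$$
Add these two inequalities. Using $\|\hat g_j-\nabla F_j(x_{j-1})\|_\infty\le\xi$ and the convexity of $F_j$, we get
$$F_j(x_j)+\mathcal V(x^*,x_j)\le F_j(x^*)+\mathcal V(x^*,x_{j-1})+2\xi.$$
Here $F_j(x_j)=\mathbb E\Psi(Q_j)$ and $F_j(x^*)\le\mathbb E\Psi(Q_{j-1})+\mathbb E(Y^*-t)_+$. Summing over $j$ gives
$$\mathbb EQ_k\le k\,\mathbb E(Y^*-t)_++\mathcal V(x^*,x_0)+t+2k\xi.$$

By (8), $\mu^\top x^*\le v+2\xi\le2kt$. Consequently
$$\mathcal V(x^*,x_0)\le\sum_i\mu_ix_i^*\log\frac{n\mu_ix_i^*}{t}+t\le(v+2\xi)\log(2nk)+t.$$
Since $t\le4v+2\xi$, we conclude that
$$\mathbb EQ_k/k\le\mathbb E(Y^*-t)_++(8+\log(2nk))\,v/k+2\Gamma\xi.\qquad\square$$

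### A.2 Proof for Theorem 1 and Corollary 1

Each step uses at most $pn^p$ outputs per threshold, and $|\mathcal T|=O(k\log(6/\xi))$.

For every $s\in\mathcal T$, accuracy of the last stage gives
$$\mathrm{HM}_p(c^\top\bar x^s)\le v_s\le s+\varepsilon^{-1/p}\left(\|(c^\top\bar x^s-s)_+\|_p+2\xi^{1/p}\right).$$
With (2), this proves the first two inequalities in (7). For the third, take $s=t$ and apply (4), (8) and Lemma 1. Since $t\ge t^*$,
$$\hat v\le v+\frac{3v}{k}+2\xi+\varepsilon^{-1/p}\left(\frac{(\Gamma-3)v}{k}+(3\Gamma k+2)\xi^{1/p}\right).$$
As $\Gamma\ge4$, this is at most $(1+\Gamma\varepsilon^{-1/p}/k)\,v+4\Gamma k(\xi/\varepsilon)^{1/p}$. Undoing the rescaling proves Theorem 1.

For Corollary 1, Markov's inequality shows that a given stage fails to be $\xi$-accurate with probability at most $\tau^2/\xi^2$. A union bound over the stages finishes the proof. $\square$

## B Supplementary for Section 4

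### B.1 The Hard Instance

Set $h=\lceil4(p+1)/\omega\rceil$ and $R=\lceil\varepsilon^{-1/p}\rceil$. Let $K=kh+1$ for part (a) of Theorem 2, and $K=1$ for part (b). Put $J=\lfloor\log_2K\rfloor$ and
$$\rho=\frac{\varepsilon^{-1/p}}{2600\,K}\quad(p\ge2),\qquad\rho=\frac{\varepsilon^{-1}}{2600\,K(J+1)^2}\quad(p=1).$$
It suffices to prove $\mathrm{VaR}_\alpha(c^\top\hat x)\ge\rho/4$. If $\rho<4$, any instance in which all paths cost exactly one will do. So assume $\rho\ge4$. Let $B$ be a large integer, chosen in Section B.4, and put $q=B^h$.

**The graph.** A *secret* is an array $\sigma\in[B]^{R\times(K+h)}$. The graph consists of $R$ copies of a layered graph, connected in series.

- The nodes are $(i,\ell,w)$, for a copy $i\le R$, a level $\ell\le K$ and a word $w\in[B]^h$. There are also a source and a sink.
- Each node $(i,\ell,w)$ has $B$ outgoing edges, labeled by $y\in[B]$. If $\ell<K$, edge $y$ leads to $(i,\ell+1,(w_2,\dots,w_h,y))$.
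- The *true node* of copy $i$ at level $\ell$ has the word $(\sigma_{i,\ell},\dots,\sigma_{i,\ell+h-1})$. Its *true edge* has the label $\sigma_{i,\ell+h}$, and its other edges are *false*.
- All edges from level $K$ of copy $i$ lead to the true node at level 1 of copy $i+1$, or to the sink if $i=R$.
- A toll edge, which always costs one, joins the source to the true node at level 1 of copy 1.

Let $X$ be the set of unit flows from source to sink. Then $n=RKBq+1$ and $H=RK+1$. The constraints depend only on the first $h$ columns of $\sigma$. The toll edge and the true edges form the *true path*.

**The null law of a level.** Put $\beta=1/(8R)$. Under $P^0_\ell$, each node of level $\ell$ is independently *active* with probability $2\beta$. The edges leaving an active node have independent fair costs in $\{0,1\}$. All other edges except the toll cost zero. We regard $P^0_\ell$ as a law on the finite space of *states*, which record activities and costs.

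Given the labels $\sigma_{i,\ell+h}$, assign a *type* to every node of copy $i$ at level $\ell$. The type is 0 if the node is inactive. If it is active, the type is 1 or 2 according as its edge with label $\sigma_{i,\ell+h}$ costs zero or one. Under $P^0_\ell$, the types are independent with law $\pi=(1-2\beta,\beta,\beta)$.

**The planted law of a level.** For $0\le j\le J$, put
$$
w_j=\begin{cases}2^{(j-J)/4}/7,&p\ge2,\\ 1/(J+1),&p=1,\end{cases}\qquad N_j=\frac{8\rho\,2^j}{w_j},\qquad\lambda_j=\frac{4\varepsilon K}{2^j}.
$$
Then $\sum_jw_j\le1$ and $1\le N_j\le R$. Moreover,
$$\sum_j\lambda_jN_j^p=4\varepsilon K(8\rho)^p\sum_j2^{j(p-1)}w_j^{-p}\le\tfrac12\,8^{-p}.\tag{10}$$
To check (10) for $p=1$, note that the last sum equals $(J+1)^2$. For $p\ge2$, it is a geometric sum with ratio at least $\sqrt2$, so it is at most $4\cdot7^pK^{p-1}$. The total is then at most $16(56/2600)^p\le\frac12 8^{-p}$.

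Define the measure $\lambda=\sum_j\lambda_j\,\mathrm{Bernoulli}(N_j/R)^{\otimes R}$ on $\{0,1\}^R$.

**Lemma 2.** *There is a probability law $\nu\ge\lambda$ on $\{0,1,2\}^R$ such that any $p$ coordinates are independent with law $\pi$, and almost surely at most $p$ coordinates equal 2.*

*Proof.* Let $|u|$ be the number of nonzero coordinates of $u$. Write $u'\succeq u$ if $u'$ agrees with $u$ on those coordinates. For $|u|\le p$, put
$$m(u)=\beta^{|u|}-\lambda\{u':u'\succeq u\}.$$
By (10), the subtracted term is at most $\sum_j\lambda_j(N_j/R)^{|u|}\le\beta^{|u|}/2$. Hence $\beta^{|u|}/2\le m(u)\le\beta^{|u|}$.

Define $\nu'$ on $\{u:|u|\le p\}$ by
$$\nu'(u)=\sum_{u'\succeq u,\ |u'|\le p}(-1)^{|u'|-|u|}\,m(u').$$
At most $(2R)^j$ terms have $|u'|=|u|+j$, and $2R\beta=1/4$. Thus $\nu'(u)\ge\beta^{|u|}(1/2-1/3)>0$.

By Möbius inversion, $\nu=\lambda+\nu'$ satisfies $\nu\{u':u'\succeq u\}=\beta^{|u|}$ whenever $|u|\le p$. The case $u=0$ shows that $\nu$ is a probability law. The remaining cases determine all marginals on at most $p$ coordinates, and they agree with those of $\pi^{\otimes R}$. The last claim holds because $\lambda$ uses no 2's. $\square$

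Under the *planted law* $P_\ell$, the types of the $R$ true nodes of level $\ell$ are drawn from $\nu$. Given these types, the state is drawn from the corresponding conditional law of $P^0_\ell$. Let
$$P_\sigma=\frac1K\sum_{\ell=1}^KP_\ell.$$
Under $P_\sigma$, the true path costs at most $p+1$ almost surely.

### B.2 Leaving the True Path Is Costly

For $x\in X$, let $f(x)$ be the flow on the true edge of level $K$, averaged over the $R$ copies.

**Lemma 3.** *If $f(x)\le1/2$, then $P_\sigma(c^\top x>\rho)\ge2\varepsilon$.*

*Proof.* Let $s_\ell$ be the flow on the false edges of the true node at level $\ell$, averaged over the copies. One unit enters the first true node of each copy. By flow conservation, $\sum_\ell s_\ell\ge1-f(x)\ge1/2$.

Sort these numbers as $s_{(1)}\ge s_{(2)}\ge\cdots$. Then $\sum_{j=0}^J2^js_{(2^j)}\ge1/2$, so some $j$ has $2^js_{(2^j)}\ge w_j/2$. For this $j$, at least $2^j$ levels satisfy $N_js_\ell\ge4\rho$.

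Fix such a level, and draw the true types from the $j$-th component of $\lambda$. The cost $Z$ paid on the false edges of this level is a sum of $R$ independent variables in $[0,1]$. Its mean is $N_js_\ell/2\ge2\rho\ge8$, and its variance is at most its mean. Chebyshev's inequality gives $\mathbb P(Z>\rho)\ge1/2$. Since $\nu\ge\lambda$,
$$P_\sigma(c^\top x>\rho)\ge\frac{2^j}{K}\cdot\frac{\lambda_j}{2}=2\varepsilon.\qquad\square$$

### B.3 Hiding a Level from Exact Predictions

Fix a level and the labels of its true edges. Write $P^0$ for its null law. Write $P_a$ for its planted law when the true nodes are $a=(a_1,\dots,a_R)\in[q]^R$. Norms and inner products in this subsection refer to $P^0$.

**Lemma 4.** *Let $\mathcal W$ be a space of real functions of the state that contains the constants and has dimension at most $D$. Let $r>2$ and $q\ge256R^3r$. For each $a$, there is a law $P'_a$ that gives every function in $\mathcal W$ exactly the same mean as $P^0$ does. For uniformly random $a$,*
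$$\mathbb E_a\,\mathrm{TV}(P'_a,P_a)\le De^{-r}+4e\sqrt D\left(\frac{64R^3r}{q}\right)^{(p+1)/2}.$$

*Proof.* **Step 1: truncation.** By Lemma 5, $\mathcal W$ has a basis $\phi_1,\phi_2,\dots$ with $\|\phi_i\|_1=1$ such that $|\phi|\le\|\phi\|_1\sum_i|\phi_i|$ pointwise for all $\phi\in\mathcal W$. Let $G=\{\sum_i|\phi_i|\le e^r\}$. Then $P^0(G^c)\le De^{-r}$.

Let $L_a$ be the density of $P_a$ with respect to $P^0$, and put
$$\theta_a=\sup\left\{|\langle\phi1_G,L_a-1\rangle|:\ \phi\in\mathcal W,\ \|\phi\|_1\le1\right\}.$$
We next bound $\mathbb E_a\theta_a$.

**Step 2: the density in each degree.** We use the Hoeffding decomposition in the independent type variables. Let $\Pi_j$ be the orthogonal projection onto its components of order exactly $j$.

The density $L_a$ is the function $F=d\nu/d\pi^{\otimes R}$ applied to the types of the true nodes. Write $F=\sum_{S\subseteq[R]}F_S$. By Lemma 2, $F_S=0$ for $1\le|S|\le p$. The marginal density of $\nu$ on $S$ has mean one and is at most $\beta^{-|S|}$, so $\|F_S\|_2^2\le\beta^{-|S|}$.

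Let $g$ be a unit vector in the range of $\Pi_j$. Let $g_{S,a}$ be its component on the nodes $\{(i,a_i):i\in S\}$. By the Cauchy–Schwarz inequality,
$$\langle g,L_a\rangle^2\le\sum_{|S|=j}\|F_S\|_2^2\cdot\sum_{|S|=j}\|g_{S,a}\|_2^2.$$
A given set of $j$ nodes occurs in the second sum with probability at most $q^{-j}$. Therefore
$$\mathbb E_a\langle g,L_a\rangle^2\le\binom Rj(\beta q)^{-j}\le(8R^2/q)^j.\tag{11}$$

**Step 3: the targets in each degree.** Let $\phi\in\mathcal W$ have $\|\phi\|_1\le1$, and put $\phi'=\phi1_G$. Then $\|\phi'\|_\infty\le e^r$, so $\|\phi'\|_{r/(r-1)}\le e$. Hölder's inequality and Lemma 6 give
$$\|\Pi_j\phi'\|_2^2=\langle\phi',\Pi_j\phi'\rangle\le e\,\|\Pi_j\phi'\|_r\le e\,(r/\beta)^{j/2}\|\Pi_j\phi'\|_2.$$
Thus $\|\Pi_j\phi'\|_2\le e(8Rr)^{j/2}$.

All the functions $\Pi_j\phi'$ lie in one space of dimension at most $D$, which does not depend on $a$. Let $(g_{j,i})_i$ be an orthonormal basis of it. Since $L_a-1$ has only components of order greater than $p$,
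$$\theta_a\le\sum_{j>p}e\,(8Rr)^{j/2}\Big(\sum_i\langle g_{j,i},L_a\rangle^2\Big)^{1/2}.$$
By (11), Jensen's inequality and the assumption on $q$,
$$\mathbb E_a\theta_a\le e\sqrt D\sum_{j>p}\left(\frac{64R^3r}{q}\right)^{j/2}\le2e\sqrt D\left(\frac{64R^3r}{q}\right)^{(p+1)/2}.\tag{12}$$

**Step 4: correction.** By the Hahn–Banach theorem, there is a function $\psi_a$ with $\|\psi_a\|_\infty\le\theta_a$ such that
$$\langle\phi,\psi_a\rangle=\langle\phi,1_G(L_a-1)\rangle\quad\text{for all }\phi\in\mathcal W.$$
Define
$$L'_a=1+\frac{1_G(L_a-1)-\psi_a}{1+\theta_a}.$$
The numerator is at least $-1-\theta_a$, so $L'_a\ge0$. Also $\langle\phi,L'_a\rangle=\langle\phi,1\rangle$ on $\mathcal W$. Taking $\phi=1$ shows that $L'_a$ is the density of a law $P'_a$.

Finally,
$$(1+\theta_a)(L_a-L'_a)=1_{G^c}(L_a-1)+\theta_a(L_a-1)+\psi_a.$$
Taking $\phi=1$ in the definition of $\theta_a$ gives $P_a(G^c)\le P^0(G^c)+\theta_a$. Hence
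$$\|L_a-L'_a\|_1\le2P^0(G^c)+4\theta_a.$$
Dividing by two and using (12) completes the proof. $\square$

### B.4 Proof for Theorem 2

**Parameters.** Put $D=2n^{p+1-\omega}$, $r=\log(2n^{p+1})$ and $\xi=n^{-\omega/5}$. Choose $B$ with
$$B\ge\max\{10^8,\ 128R^4Kr,\ R^p/\varepsilon\}.$$
Since $r=O_{p,\omega}(\log(RKB))$, every $B$ above a polynomial in $K/\varepsilon$ works.

We have $1/q\le2RKB/n$, so $64R^3r/q\le B^2/n$. The choice of $h$ gives $B^{p+1}\le n^{\omega/4}$. Hence Lemma 4 applies, and its bound is at most
$$n^{-\omega}+4e\sqrt2\,B^{p+1}n^{-\omega/2}\le17n^{-\omega/4}.\tag{13}$$
Also $\xi\le1/B\le\varepsilon R^{-p}$.

**The answers in part (a).** Draw $\sigma$ uniformly. We construct corrected laws $P'_\ell$ as the pipeline runs. At stage $j$, we *open* the levels $(j-1)h<\ell\le jh$. Level $K=kh+1$ is opened after the last stage.

To open level $\ell$, apply Lemma 4 to the span of the constants and of all coordinates of the targets from earlier stages. For level $K$, use all $k$ stages. This span has dimension at most $kW+1\le D$. Let $P'_\ell$ be the resulting law.

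The answer to the target $\phi_j$ of stage $j$ is
$$\frac1K\Big(\sum_{\ell\le jh}\mathbb E_{P'_\ell}\phi_j+\sum_{\ell>jh}\mathbb E_{P^0_\ell}\phi_j\Big).$$
Every level $\ell>jh$ is later corrected against $\phi_j$. So this answer is exactly the mean of $\phi_j$ under the final law
$$P'=\frac1K\sum_\ell P'_\ell.$$

Level $\ell$ involves only columns $\ell,\dots,\ell+h$ of $\sigma$. By induction, the $j$-th target depends only on the first $jh$ columns, and the $j$-th answer only on the first $(j+1)h$ columns. This has two consequences.

1. The space used to open level $\ell$ depends only on columns before $\ell$. The true nodes of that level are therefore uniform and independent of this space and of the labels of its true edges. So (13) bounds $\mathbb E\,\mathrm{TV}(P'_\ell,P_\ell)$.
2. The output $\hat x$ does not depend on the last column, whose index is $K+h=(k+1)h+1$.

**The answers in part (b).** Here $K=1$. Answer each loss $\ell(u,c)$ with a minimizer $u_0$ of its expectation under $P^0_1$. The state space is finite, so the sum rule for subdifferentials gives subgradients $\phi(c)\in\partial_u\ell(u_0,c)$ with $\mathbb E_{P^0_1}\phi=0$. The point $u_0$ is also a minimizer under every law on these states for which $\phi$ has mean zero.

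The pipeline is disentangled, so none of these functions $\phi$ depends on $\sigma$. Apply Lemma 4 once, to the span of the constants and all their coordinates, and call the result $P'$. All answers are exact under $P'$. The output depends only on the first $h$ columns of $\sigma$. So both consequences above hold again.

**Conclusion.** By convexity of total variation, $\mathbb E\,\mathrm{TV}(P',P_\sigma)\le17n^{-\omega/4}$. Markov's inequality gives
$$\mathbb P\big(\mathrm{TV}(P',P_\sigma)>\xi/2\big)\le34n^{-\omega/20}\le34B^{-2/5}<0.03.$$
At most one unit of flow leaves each true node of level $K$. The label of its true edge is uniform and independent of $\hat x$ and of the node. Hence $\mathbb Ef(\hat x)\le1/B$. It follows that, with probability at least $0.9$,
$$\mathrm{TV}(P',P_\sigma)\le\xi/2\quad\text{and}\quad f(\hat x)\le1/2.\tag{14}$$

Fix a secret for which (14) holds, and let $c$ have law $P'$. Lemma 3 gives
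$$P'(c^\top\hat x>\rho)\ge2\varepsilon-\xi/2>\varepsilon,$$
so $\mathrm{VaR}_\alpha(c^\top\hat x)\ge\rho$.

The true path always costs at most $R+1$, and it costs more than $p+1$ with probability at most $\xi$. Taking $t=p+1$ in the definition of $\mathrm{HM}_p$ gives
$$\mathrm{OPT}_p\le p+1+R(\xi/\varepsilon)^{1/p}\le p+2.$$
The toll edge gives $v^*\ge1$. $\square$

### B.5 Proof for Corollaries 2 and 3

*Corollary 2.* Let $T$ be the sample size. Let $z$ be uniform on a set of $100(T+1)$ points, and give each point an independent uniform secret. With probability at least $0.99$, the test point does not occur in the sample.

In setting (i), let the law of $c$ at $z$ be the law $P'$ constructed for the pipeline at $z$. It depends only on the secret of $z$. If the test point is new, the extra information is independent of its secret. The proof of (14) is then unchanged.

In setting (ii), let the law at $z$ be $P_\sigma$. The learner answers exactly at the points in the sample. At any other point, it gives the answer from Section B.4 if that answer is $\xi$-accurate for $P_\sigma$, and the exact answer otherwise. This learner is always $\xi$-accurate.

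Condition on the random bits, the sample, and the secrets of its points. At a new test point the pipeline is now deterministic, and the secret is still uniform. On the event (14), all answers from Section B.4 are $\xi$-accurate, because the targets lie in $[-1,1]$. The actual run then coincides with the run in that section. Lemma 3 applies, and the true path costs at most $p+1$.

In both settings, the conclusions hold with probability at least $0.99\cdot0.9>0.8$. By averaging, this is true for some fixed assignment of secrets. $\square$

*Corollary 3.* The upper bound in the first row is (3), which also handles $k\le2$ in the second row. For $k\ge3$, use Theorem 1 with $k-2$ steps and $\xi=\varepsilon(4\Gamma kn)^{-p}$. The additive term is then at most $1\le\mathrm{OPT}_p$. The total number of outputs is $O_p(n^pk^2\log(nk/\varepsilon))$, which is within the budget for large $n$.

The lower bounds follow from Theorem 2, together with the fact that every decision in its instances has value-at-risk at least one. Those instances are $(p+2)$-light. On all such instances $v^*\le\mathrm{OPT}_p\le(p+2)v^*$, which gives the last claim. $\square$

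## C Auxiliary Lemmas

**Lemma 5 (Auerbach's lemma).** *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

**Lemma 6 (Hypercontractivity; O'Donnell, 2014, Section 10.3).** *Consider independent random variables on a finite set, each taking every value with probability at least $\beta$. If $g$ is a sum of functions that each depend on at most $j$ of the variables, then for $r>2$,*
$$\|g\|_r\le\left(\sqrt{r-1}\;\beta^{1/r-1/2}\right)^j\|g\|_2\le(r/\beta)^{j/2}\|g\|_2.$$
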